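# Exact Planning under Churn with Aggregated Preferences Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rec-APC model of Keinan and Ben-Porat, a recommender system knows only aggregated preferences and serves a user of hidden type until the first dislike. They left open whether optimal policies can be computed in polynomial time. We prove that they cannot, without any complexity-theoretic assumption: deciding whether a given category is an exactly optimal first recommendation is EXPTIME-hard. This holds even when every nonzero preference is a power of 1/2. On such instances, optimal policies can need doubly exponential time to converge, and we prove an upper bound of the same form. These lower bounds use ties between preferences. For well-separated instances, which exclude the relevant ties, convergence takes at most exponential time and the problem is PSPACE-complete.

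## 1 Introduction

A recommender system (RS) that cannot identify its users must learn about each of them within one session, and a single poor suggestion may end that session. Keinan and Ben-Porat [10, 11] isolate this tension in Rec-APC (Recommendation with Aggregated Preferences under Churn). A user's type is drawn from a known prior, and the RS knows how likely each type is to like each category. It recommends until the first dislike and aims to maximize the expected number of likes.

There are good reasons to expect this problem to be easy. The hidden type never changes, a policy is a single sequence of categories, and Bayesian updates commute. Keinan and Ben-Porat also show that, when preferences are distinct, the optimal value rises along the optimal belief walk until the policy settles on one category. They give a branch-and-bound approximation algorithm. Their first open problem asks for either an exact polynomial-time algorithm or a proof of hardness.

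In this paper, we show that this structure still leaves room for arbitrary exponential-time computation. Since P ≠ EXPTIME is a theorem, this answers the question unconditionally.

### 1.1 Our contribution

We make three contributions. The first is the lower bound.

**Theorem 1.1** (Informal statement of Theorem 3.1 and Corollary 3.2). *Finding an exactly optimal first recommendation is EXPTIME-hard. Every deterministic algorithm for it needs worst-case time $2^{N^{\Omega(1)}}$ on inputs of length $N$.*

Our second contribution concerns the time until an optimal policy becomes constant, which [10] proposes as a measure of complexity. We construct instances with $O(n^2)$ types and categories whose unique optimal policy is still switching after round $2^{2^n}$ (Theorem 3.3). These instances are *dyadic*: all their nonzero preferences are powers of $1/2$. Conversely, every dyadic instance has an optimal policy that converges within doubly exponential time (Theorem 4.1).

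Our third contribution is the exact complexity of the *well-separated* instances, on which the convergence theory of [10, 11] is built. There, convergence takes at most exponential time, and deciding optimality of a first recommendation is PSPACE-complete (Theorem 5.1). Thus ties make planning strictly harder unless PSPACE = EXPTIME.

All our lower bounds concern exact optimality. The welfare differences in our instances are extremely small, and we claim no hardness of approximation.

### 1.2 Related work

**Sequential recommendation with churn.** Ben-Porat et al. [3] introduce departing bandits and solve planning with immediate departure for two types and two categories. Keinan and Ben-Porat [10, 11] treat general matrices. Our upper bounds refine their variance argument and use their observation that beliefs depend only on category counts. Rusmevichientong and Van Roy [15] approximate a closely related sequencing problem. We know of no earlier published complexity lower bound for Rec-APC.

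**Complexity of planning.** With a polynomial horizon, planning is PSPACE-complete for partially observable Markov decision processes and NP-complete for unobservable ones [14]. Infinite-horizon versions are undecidable [13]. Emptiness of probabilistic automata is PSPACE-hard under finite ambiguity [9], and undecidable for commuting matrices of polynomial ambiguity [2]. These constructions move probability between hidden states, whereas the matrices of Rec-APC are diagonal.

The closest result in form is that of Balaji et al. [1]. They prove that deciding optimality of a first action in a fully observable process is EXPTIME-complete when the horizon is given in binary. Their reduction iterates a piecewise-linear map once per step of the horizon. Rec-APC has neither a prescribed horizon nor transitions between types, so the iteration must come from the belief walk itself.

**Simulation techniques.** We encode stacks as Siegelmann and Sontag do [17], and we use Bennett's method of erasing intermediate results by running a computation backwards [4, 5]; see also [7]. Driving a circuit by a binary counter is the architecture that Fearnley and Savani use for policy iteration [8]. Our work lies in realizing both the counter and the arithmetic by Bayesian updates of a fixed hidden type.

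## 2 Problem Definition

In this section, we recall the model, state the decision problem, and record an identity used throughout.

### 2.1 The Model

An instance $\langle M,K,q,P\rangle$ consists of a finite set $M$ of user types, a finite set $K$ of categories, a positive prior $q$ on $M$, and a matrix $P\in[0,1)^{K\times M}$. A user of type $m$ likes category $k$ with probability $P(k,m)$ and otherwise leaves. All numbers are rational and written in binary, and $N$ is the length of the input.

**Policies and social welfare.** A policy is a sequence $\pi=(\pi_t)_{t\ge1}$ of categories. The *weight* of type $m$ at time $t$, and the value of $\pi$, are
$$w_t(m)=q(m)\prod_{j=1}^tP(\pi_j,m),\qquad V^\pi=\sum_{t\ge1}\sum_{m\in M}w_t(m).$$
The belief at time $t$ is the normalization of $w_t$. Let $p_{\max}<1$ be the largest entry of $P$. The series converges uniformly in $\pi$, so by compactness the optimal value $V^\star$ is attained. A policy is *myopic* if $\pi_{t+1}$ always maximizes $\sum_m w_t(m)P(k,m)$ over $k$.

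**Definition 2.1.** The problem First-Rec asks, given an instance and a category $k$, whether some optimal policy has $\pi_1=k$.

**Two classes of instances.** An instance is *dyadic* if every nonzero entry of $P$ is a power of $1/2$. Following [11], it is *well-separated* if the entries in each row of $P$ are distinct and each column has a unique largest entry.

### 2.2 Changing One Recommendation

The formula for $V^\pi$ gives the following.

**Observation 2.2.** If $\pi_{t+1}=k'$, then replacing this one recommendation by $k$ changes the value by
$$\sum_m w_t(m)\,\bigl(P(k,m)-P(k',m)\bigr)(1+\alpha_m),$$
where $\alpha_m\in[0,p_{\max}/(1-p_{\max})]$ is the value of $(\pi_{t+2},\pi_{t+3},\dots)$ for type $m$.

A type that is indifferent between $k$ and $k'$ contributes nothing, however large its weight. Ties can therefore hand a decision to a type of arbitrarily small posterior probability.

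## 3 An Unconditional Lower Bound

We begin with our main results.

**Theorem 3.1.** *First-Rec is EXPTIME-hard under polynomial-time many-one reductions. This holds even for dyadic instances whose optimal policy is unique, myopic and eventually constant.*

**Corollary 3.2.** *There is a constant $c>0$ such that no deterministic algorithm computes an optimal first recommendation for all instances in time $O(2^{N^c})$.*

**Theorem 3.3.** *For every $n\ge2$ there is a dyadic instance with $O(n^2)$ types and categories and of length $n^{O(1)}$ whose unique optimal policy changes category after round $2^{2^n}$.*

We first replace probabilities by integers, and then introduce a simple programming language and compile it into an instance. The proofs of the auxiliary claims appear in Appendix A.

### 3.1 Races

A *race* is specified by an integer initial *height* $h(m)$ for each type and an integer *speed* $v(k,m)$ for each category and type. Recommending $k$ adds $v(k,m)$ to the height of $m$. Number the types $1,\dots,|M|$, and let $\beta$ be the least power of two with $\beta\ge8|M|$. The race defines the dyadic instance
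$$q(m)\propto\beta^{|M|h(m)+m},\qquad P(k,m)=\beta^{|M|(v(k,m)-v_{\max}-1)},$$
where $v_{\max}$ is the largest speed.

The *bid* of $m$ for $k$ is its current height plus $v(k,m)$. A larger bid *beats* a smaller one, and ties go to the type with the larger number. In a *duel* of $k$ against $k'$, the *supporters* are the types that are strictly faster under $k$. The *opponents* are those that are strictly faster under $k'$.

**Lemma 3.4.** *Suppose that, after some history, a supporter's bid for $k$ beats every opponent's bid for $k'$. Then no optimal or myopic policy with this history recommends $k'$ next.*

In this situation we say that $k'$ is *eliminated*.

### 3.2 Rectifier Programs

Write $x_+=\max\{x,0\}$. A *rectifier program* acts on a vector $X\in\mathbb Z^d$ and has instructions $\sigma=1,\dots,L$. Instruction $\sigma$ has a test $a_\sigma\in\{\pm e_1,\dots,\pm e_d\}$, a displacement $u_\sigma\in\{-2,\dots,2\}^d$ with $\langle a_\sigma,u_\sigma\rangle=2$, and a successor $\sigma^+$. The run starts from $X=e_1$ and $\sigma=1$, and each step performs
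$$X\leftarrow X+\langle a_\sigma,X\rangle_+\,u_\sigma,\qquad \sigma\leftarrow\sigma^+.$$
The instruction *fires* if $\langle a_\sigma,X\rangle>0$. The condition $\langle a_\sigma,u_\sigma\rangle=2$ matches a feature of Bayesian updating: a liked recommendation strengthens the types that favor it.

**Lemma 3.5.** *Fix a language $\mathcal L$ in EXPTIME. From an input $z$, one can compute in polynomial time a rectifier program, two of its instructions $\mathrm{acc}$ and $\mathrm{rej}$, and an integer $n\ge3$ in unary, with the following property. If $z\in\mathcal L$, then $\mathrm{acc}$ fires within $2^{n-1}-1$ steps and $\mathrm{rej}$ never fires. If $z\notin\mathcal L$, the same holds with the two exchanged.*

### 3.3 A Race That Runs a Program

**Proposition 3.6.** *Given a rectifier program with $L$ instructions and $n\ge3$ in unary, one can construct in polynomial time the instance of a race with $O(n^2L)$ types and categories. The categories include $\mathsf{wait}$, $\mathsf{skip}$, and $\mathsf{go}_\sigma$ for each instruction $\sigma$. The optimal policy is unique and myopic, and:*

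1. *it recommends $\mathsf{go}_\sigma$ at some time if and only if $\sigma$ fires within $2^{n-1}-1$ steps;*
2. *it starts with $\mathsf{wait}$, recommends $\mathsf{wait}$ again after round $2^{2^{n-1}}$, and eventually recommends only $\mathsf{skip}$.*

Let $R=Cn^2$ for a sufficiently large absolute integer constant $C$. Put $\rho=R-1$, $J=\{2,\dots,n\}$ and $\lambda_i=(2i-1)R^2$. A *mode* is a pair $\mu=(i,\sigma)$ of an index $i\in J$ and an instruction $\sigma$.

**Categories.** Besides $\mathsf{wait}$, $\mathsf{skip}$ and the $\mathsf{go}_\sigma$, there is a category $\mathsf{launch}_\mu$ for each mode, and a category $\mathsf{push}_{l,j}$ for all $j\le l$ in $J$.

**Guards.** For each $j\in J$ there is a type $c_j$ whose speed is $2jR^2$ minus a penalty. The penalty is:

- $1$ on every $\mathsf{launch}_{(j,\sigma)}$, and on $\mathsf{push}_{l,j}$ for $l>j$;
- $R^7$ on $\mathsf{push}_{j,j}$;
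- $R^8$ on $\mathsf{push}_{j,j'}$ for $j'<j$;
- $0$ otherwise.

A guard *vetoes* the categories on which its penalty is positive.

**Pacers.** Each mode $\mu=(i,\sigma)$ has types $f^\mu_0,\dots,f^\mu_{n+1}$. Under $\mathsf{launch}_\mu$, the speed of $f^\mu_l$ is $\lambda_i-l(l+1)/2$. Under every other category it is $lR$ plus a bonus. The nonzero bonuses, all at most $n$, are as follows.

| Pacer | Category | Bonus |
|---|---|---|
| $l=0$ | $\mathsf{wait}$ and $\mathsf{go}_\sigma$ | $1$ |
| $l\ge1$ | $\mathsf{skip}$ | $1$ |
| $l\in J$ | $\mathsf{push}_{l,j}$ | $n+2-j$ |
| $l=n+1$ | $\mathsf{launch}_{(j,\sigma^+)}$ with $j\ne i$ | $n+2-j$ |

**Shadows.** Each mode $\mu=(i,\sigma)$ also has types $g^\mu_0,g^\mu_1$. The speed of $g^\mu_l$ is that of $f^\mu_l$ minus $2R$, with one correction. Under each $\mathsf{go}_\tau$, we add $-1$ to the speed of $g^\mu_0$ and $\rho\langle a_\sigma,u_\tau\rangle-1$ to that of $g^\mu_1$. We number $f_1^\mu$ after $f_0^\mu$, and $g_1^\mu$ after $g_0^\mu$.

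**Proof Sketch of Proposition 3.6.** The guards that stand above all pacers represent the ones of a binary counter. Their vetoes restrict the choice, and the highest pacer chooses among the remaining categories.

Each increment of the counter occupies one epoch, during which the pacers of one mode take the lead in turn. The two shadows of this mode imitate its first two pacers, with an offset that stores $\langle a_\sigma,X\rangle$. If this number is positive, the shadows overtake each other exactly that many rounds before the pacers do. The RS recommends $\mathsf{go}_\sigma$ in between, which executes the instruction.

The subsequent leaders push down the guards that represent zeros. This is necessary because these guards are fast and would otherwise arrive too early. The last leader launches the next mode. The launch continues until the guard of the lowest zero catches up and vetoes it, which increments the counter. Each epoch multiplies the elapsed time by about $R^4$, leaving enough room for the growing numbers. Appendix A gives the initial heights and the full proof.

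### 3.4 From the Distant Future to the First Recommendation

**Proof of Theorem 3.1.** Apply Lemma 3.5 and Proposition 3.6 to an input $z$. This gives an instance $I$ with a unique optimal policy $\pi^\star$. Obtain $I_{\rm acc}$ by deleting $\mathsf{go}_{\rm rej}$, and $I_{\rm rej}$ by deleting $\mathsf{go}_{\rm acc}$. Exactly one of them still admits $\pi^\star$, and by uniqueness that one has the strictly larger optimal value. It is $I_{\rm acc}$ if and only if $z\in\mathcal L$.

Take the disjoint union of the two instances. Give each side half of the prior, and let types like the categories of the other side with probability zero. Changing sides ends the session, so it is strictly worse than staying. The unique optimal policy is therefore the copy of $\pi^\star$ on the better side. It is myopic, with the two copies of $\mathsf{wait}$ tied in the first round. Its first category is the copy of $\mathsf{wait}$ in $I_{\rm acc}$ exactly when $z\in\mathcal L$. ∎

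**Proof of Corollary 3.2.** By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^{|z|})$. Its reduction has $N\le|z|^b$ for some constant $b$ and all long inputs. Any $c<1/b$ works. ∎

**Proof of Theorem 3.3.** Apply Proposition 3.6 to a one-instruction program, with $n+1$ in place of $n$. ∎

The same reduction shows that it is EXPTIME-hard to compare the optimal welfare of two instances, or to identify the category to which the optimal policy converges.

## 4 Convergence Time of Optimal Policies

We next show that doubly exponential convergence time is the worst case for dyadic instances, and that it cannot occur in well-separated ones. The proofs appear in Appendix B.

**Theorem 4.1.**

1. *In a well-separated instance, every optimal policy is constant after round $2^{O(N^2)}$.*
2. *In a dyadic instance, every optimal first recommendation begins some optimal policy that is constant after round $2^{2^{O(N^2)}}$.*

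**Proof Sketch of Theorem 4.1.** In a well-separated instance, all but exponentially many rounds fall into at most $|M|$ intervals on which the policy is constant. Each finite interval multiplies the elapsed time by at most an exponential factor. In a dyadic instance, we bound the number of switches by repeatedly setting aside types that are indifferent among the categories in use. Once the order of the categories is fixed, choosing how long to repeat each is a lexicographic integer program.

**Corollary 4.2.** *First-Rec is in PSPACE for well-separated instances and in EXPSPACE for dyadic instances.*

## 5 Hardness of Well-Separated Instances

The first bound in Corollary 4.2 is tight.

**Theorem 5.1.** *First-Rec is PSPACE-complete for well-separated instances. Hardness holds even when $P$ is positive and no row or column contains a repeated entry.*

**Proof Sketch of Theorem 5.1.** The race of Section 3 lets types of extremely small weight decide, so its analysis does not survive a perturbation of $P$. We use a second construction, in which all relevant weight ratios stay below $2^{\mathrm{poly}(N)}$. Triples of types act as timers that enforce a fixed schedule. Other types store bits and select the correct version of each gate of a reversible computation. Every decision has a relative margin of $2^{-\mathrm{poly}(N)}$, so ties can be removed. Two mirror copies again transfer the outcome to the first round. Appendix C gives the full proof.

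## 6 Discussion and Future Work

We have shown that Rec-APC has no exact polynomial-time algorithm, and that its well-separated case is PSPACE-complete. In the instances of Theorem 3.1 the optimal policy is even myopic. The hardness of the first decision lies in breaking one tie, whose consequences appear only in the distant future.

Several questions remain. First, for dyadic instances we leave a gap between EXPTIME and EXPSPACE, and for arbitrary rational instances with ties we prove no upper bound. Second, our reductions compare two optimal values. They do not settle the complexity of comparing $V^\star$ with a given rational. Third, the mirror copies in Theorem 5.1 share their entries, so the theorem does not cover the narrower class in which all entries of $P$ are distinct.

## A Omitted Proofs from Section 3

### A.1 Races and Programs

**Proof of Lemma 3.4.** Up to a factor that depends only on $t$, the product $w_t(m)P(k,m)$ equals $\beta^{|M|b+m}$, where $b$ is the bid of $m$ for $k$. Let $W$ be this product for the winning supporter. In Observation 2.2, that supporter contributes at least $W/2$. Since $1+\alpha_m\le2$, each opponent subtracts at most $2W/\beta$. The total is at least $W/2-2|M|W/\beta>0$. Taking all $\alpha_m=0$ gives the claim for myopic policies. ∎

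**Proof of Lemma 3.5.** We implement shears, then circuits, and then a Turing machine.

*Shears.* We work with the normalized vector $x=X/X_1$. A *shear* is an operation
$$x_i\leftarrow x_i\pm\tfrac13(\epsilon x_j)_+,\qquad \epsilon\in\{-1,1\},\quad i\notin\{1,j\}.$$
The two instructions with test and displacement $(e_r,2e_r)$ and $(-e_r,-2e_r)$ together triple $X_r$. Run this pair for every coordinate, with $j$ last, and add $\pm e_i$ to the displacement of the instruction that tests $\epsilon e_j$. The result is three times the sheared vector, so the effect on $x$ is exactly the shear.

*Circuits.* A *circuit* is a sequence of gates. Each gate is a linear combination of a bounded number of earlier values, their positive parts, and the constant $1$. Its coefficients come from a fixed finite subset of $\mathbb Z[1/3]$. Since $x_1=1$ and $y=y_+-(-y)_+$, a gate can be evaluated with $O(1)$ shears and $O(1)$ scratch coordinates that start at zero.

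The inverse of a shear is a shear. For any circuit $F$ and disjoint blocks of coordinates $\xi,\zeta$, we can therefore perform $\zeta\leftarrow\zeta\pm F(\xi)$ and restore the scratch coordinates to zero. We evaluate $F$, add or subtract its output, and undo the evaluation in reverse order. If a second circuit $G$ satisfies $G(F(\xi))=\xi$, we can perform
$$(\xi,0)\to(\xi,F(\xi))\to(0,F(\xi))\to(F(\xi),F(\xi))\to(F(\xi),0).\tag{1}$$

*Turing machines.* Fix a one-tape machine that decides $\mathcal L$ in time $2^{\mathrm{poly}(|z|)}$, and let it keep running in its final state after halting. A configuration consists of a state number and three stacks. Two stacks hold the tape. The third records, at every step, the *situation*: the state and the top symbols of the two tape stacks.

Number the stack symbols $0,\dots,\Gamma-1$, with $0$ the blank. Let $Q\ge2\Gamma$ be a power of three. Encode a stack $s_1s_2\cdots$, top first, by $y=\sum_r2s_rQ^{-r}\in[0,1)$. Then $Qy\in[2s_1,2s_1+1)$, so
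$$s_1=\sum_{s=1}^{\Gamma-1}\bigl[(Qy-2s+1)_+-(Qy-2s)_+\bigr].$$

In each situation, a step is an affine map over $\mathbb Z[1/3]$, and it is undone by another such map. A circuit can compute the indicator $\chi$ of each situation, because $(1-|r-s|)_+$ tests equality of integers. It can also select among the affine maps. Let a constant $C'$ bound all their outputs on configurations. For each coordinate, sum $(y-C'(1-\chi))_+$ over the situations, where $y$ is the output proposed by that situation. This returns the correct output, which is nonnegative.

We obtain a constant-size circuit $F$ for one step. Selecting by the top of the history stack gives a circuit $G$ that undoes it.

The program first loads the initial configuration with $O(|z|)$ gates. It then repeats the following loop. Perform (1), compute the indicators of the accepting and rejecting states, triple all coordinates, and erase the indicators. In the tripling, let $\mathrm{acc}$ and $\mathrm{rej}$ be the instructions with positive tests on the two indicators. The program has polynomial length, so a polynomially large $n$ suffices. ∎

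### A.2 Full Proof of Proposition 3.6

In this subsection, time starts at $T_0=R^5$. All estimates hold once the constant $C$ in $R=Cn^2$ is large enough.

**Bookkeeping.** Define the *deficit* of a guard at time $t$ by $D_j=2jR^2t-h(c_j)$. Each round increases it by the guard's penalty. Let $X$ be $e_1$ plus one copy of $u_\tau$ for every recommendation of $\mathsf{go}_\tau$ so far. For each mode $\mu=(i,\sigma)$, put
$$y_\mu=h(f_1^\mu)-h(f_0^\mu)+R,\qquad y'_\mu=h(g_1^\mu)-h(g_0^\mu)+3\rho-1.$$

**Initial heights.** For $\mu=(2,1)$, set $h(f_l^\mu)=(\lambda_2-l(l+1)/2)T_0$. All other pacers start at height zero. Set $D_2=0$ and $D_j=R^3T_0$ for $j>2$. For every mode $\mu=(i,\sigma)$, set $h(g_0^\mu)=h(f_0^\mu)-T_0$, and choose $h(g_1^\mu)$ so that
$$y'_\mu-y_\mu=\rho\langle a_\sigma,X\rangle.\tag{2}$$
All speeds and initial heights have absolute value at most $R^9$, so the instance has polynomial length.

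Three facts hold at every time $t$ under every policy:

- Equation (2) remains true, by the definition of the shadows' speeds.
- Pacers have heights in $[0,2nR^2t]$.
- Each shadow is strictly below its pacer, by at most $4Rt$. Indeed, it starts $T_0\pm O(R)$ lower and is always slower by between $1$ and $4R$.

In particular, a shadow's bid for a category is always below its pacer's bid for that category.

**Definition A.1.** Let $\emptyset\ne B\subseteq J$, $i=\min B$ and $\mu=(i,\sigma)$. A time $T\ge T_0$ is a *checkpoint* for $(B,\sigma)$ if the following hold.

- **(C1)** Each $h(f_l^\mu)$ is within $T/100$ of $(\lambda_i-l(l+1)/2)T$. Pacers of other modes have height at most $(n+3)RT$.
- **(C2)** For $j\in B$, the bid of $c_j$ for $\mathsf{skip}$ beats the bid of $f_0^\mu$ for $\mathsf{launch}_\mu$.
- **(C3)** All deficits are at most $R^5T$, and $D_j\ge R^3T/4$ for $j>i$ with $j\notin B$.
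- **(C4)** $\|X\|_\infty\le T/R^2$.

The time $T_0$ is a checkpoint for $(\{2\},1)$. For $B\ne J$, let $i'=\min(J\setminus B)$ and $B'=\{i'\}\cup\{j\in B:j>i'\}$. This is the binary increment of $B$.

**Lemma A.2.** *Suppose an optimal policy reaches a checkpoint $T$ for $(B,\sigma)$, with stored vector $X$. If $B\ne J$, it reaches a checkpoint $T'\in[R^4T/2,\,2R^4T]$ for $(B',\sigma^+)$. If $B=J$, it eventually recommends only $\mathsf{skip}$, and we put $T'=\infty$. At every time in $[T,T')$, all categories but one are eliminated. During this period the policy starts with $\mathsf{wait}$, recommends $\mathsf{go}_\sigma$ exactly $\langle a_\sigma,X\rangle_+$ times, and recommends no other $\mathsf{go}$ category.*

**Proof.** Call a category *open* if no guard in $B$ vetoes it. Note that $\mathsf{launch}_\mu$ is not open. We omit the superscript $\mu$ on the current mode's types.

*Step 1: the leading pacer decides.* Consider a time $t=T+s$ with $0\le s\le(n+2)T/R$. Assume that only open categories other than launches have been recommended since $T$. Let $b_l(s)$ be the largest bid of $f_l$ for an open category. Bonuses are at most $n$, so (C1) gives
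$$\bigl|b_l(s)-(\lambda_i-l(l+1)/2)T-lRs\bigr|\le T/50.\tag{3}$$
In particular, $b_0(s)\ge(\lambda_i-1)T$. This exceeds every bid of the following types:

- Guards $c_j$ with $j<i$ bid at most $(\lambda_i-R^2)(t+1)\le(\lambda_i-R^2/2)T$.
- Guards $c_j$ with $j>i$ and $j\notin B$ bid at most $2nR^2(t+1)-R^3T/4<0$.
- Pacers and shadows of other modes bid at most $(n+3)RT+(n+2)Rs+2nR^2\le R^2T$.

At time $T$, the largest bid by any type of mode $\mu$ is that of $f_0$ for $\mathsf{launch}_\mu$. Each guard in $B$ beat it by (C2), and has since moved faster than all those types. Hence the bid of each guard in $B$ for $\mathsf{skip}$ beats every bid of every type other than the guards in $B$.

No guard is an opponent of $\mathsf{skip}$, so $\mathsf{skip}$ eliminates every category that is not open. The guards in $B$ are indifferent among open categories. Call the pacer whose bid $b_l(s)$ beats the others the *leader*. By Lemma 3.4, all open categories except the leader's fastest ones are eliminated.

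*Step 2: the pacers lead in turn.* Under categories other than launches, $f_{l+1}$ is faster than $f_l$. Thus $b_{l+1}(s)-b_l(s)$ is increasing, and by (3) it is within $T/25$ of $Rs-(l+1)T$. Consequently, $f_{l+1}$ first beats $f_l$ at an offset $s_l$ with
$$|s_l-(l+1)T/R|\le0.05\,T/R.$$
Put $s_{-1}=0$. For $0\le l\le n$, the leader throughout *window* $l$, namely $s_{l-1}\le s<s_l$, is $f_l$. Each window has length between $0.9T/R$ and $1.1T/R$. By the table of bonuses, the recommendation is:

- $\mathsf{wait}$ or $\mathsf{go}_\sigma$ in window $0$;
- $\mathsf{skip}$ in window $1$, and in window $l$ for $l\in B$;
- $\mathsf{push}_{l,i'}$ in window $l$ for $l\in J\setminus B$.

For the last two items, observe that $\mathsf{push}_{l,j}$ is open exactly when $l,j\notin B$. All these categories are open and none is a launch. By induction on time, the assumption of Step 1 therefore holds up to $t_1=T+s_n\le2T$, when $f_{n+1}$ becomes the leader.

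*Step 3: window 0 executes the instruction.* All guards and all pacers of mode $\mu$ are indifferent between $\mathsf{wait}$ and $\mathsf{go}_\sigma$. The shadows $g_0,g_1$ bid at least $(\lambda_i-2)T-4R(t+1)>R^2T$, so they beat all other types that are not indifferent.

The shadow $g_0$ is faster under $\mathsf{wait}$. The shadow $g_1$ is faster under $\mathsf{go}_\sigma$, since $\langle a_\sigma,u_\sigma\rangle=2$. Their respective bids for these categories are
$$h(g_0)+1-2R\qquad\text{and}\qquad h(g_1)-R+2\rho-1.$$
The second minus the first is $y'_\mu$. So $\mathsf{go}_\sigma$ is recommended exactly when $y'_\mu\ge0$.

Window $0$ lasts exactly as long as $y_\mu=b_1-b_0$ is negative. In this window, $y_\mu$ rises by $\rho$ in every round, while $y'_\mu$ rises by $\rho$ under $\mathsf{wait}$ and by $3\rho$ under $\mathsf{go}_\sigma$. Let $\Delta=\langle a_\sigma,X\rangle$ at time $T$. By (C4), $\Delta<s_0$. If $\Delta\le0$, then (2) keeps $y'_\mu$ negative throughout the window. If $\Delta>0$, then $y'_\mu$ first becomes nonnegative after exactly $s_0-\Delta$ rounds, and stays so. In both cases the window starts with $\mathsf{wait}$ and contains exactly $\Delta_+$ recommendations of $\mathsf{go}_\sigma$.

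*Step 4: the launch.* Suppose $B\ne J$. Put $\mu'=(i',\sigma^+)$ and $k^*=\mathsf{launch}_{\mu'}$. This is the unique fastest open category of $f_{n+1}$. Let $T'$ be the first time from $t_1$ on at which the bid of $c_{i'}$ for $\mathsf{skip}$ beats the bid of $f_0^{\mu'}$ for $k^*$. We claim that $k^*$ is recommended throughout $[t_1,T')$.

Call the pacers and shadows outside mode $\mu'$ *old*. By Steps 1 and 2, two statements hold at time $t_1$.

- **(i)** The bid of each guard in $B$ for $k^*$ beats every bid of every old type.
- **(ii)** The bid of $f_{n+1}$ for $k^*$ beats every other old type's bid for any open category.

Both persist while $k^*$ is recommended. Indeed, under $k^*$ no old type is faster than $f_{n+1}$, which is slower than every guard.

Consider a duel of $k^*$ against any $k\ne k^*$. Every opponent is old or is $c_{i'}$. Before time $T'$, the supporter $f_0^{\mu'}$ beats $c_{i'}$. If $k$ is not open, a guard in $B$ supports $k^*$ and beats all old opponents by (i). If $k$ is open, then $f_{n+1}$ supports $k^*$ and beats them by (ii). The highest supporter therefore beats all opponents, which proves the claim.

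If $B=J$, take $k^*=\mathsf{skip}$ and call all pacers and shadows old. Statements (i) and (ii) hold and persist for the same reasons, and now every opponent is old. So $\mathsf{skip}$ is recommended forever.

*Step 5: the next checkpoint.* Suppose again that $B\ne J$. Window $i'$ adds between $0.9R^6T$ and $1.1R^6T$ to $D_{i'}$, and the other windows add at most $T$ in total. By (C3), $D_{i'}\in[0.9R^6T,\,1.2R^6T]$ at time $t_1$. At that time, the bid of $f_0^{\mu'}$ for $k^*$ exceeds the bid of $c_{i'}$ for $\mathsf{skip}$ by $D_{i'}\pm O(nR^2T)$. This gap shrinks by $R^2-1$ per round. Hence $T'\in[R^4T/2,\,2R^4T]$.

We verify the four conditions at $T'$.

- **(C1)** Each pacer's height is within $2nR^2t_1\le T'/100$ of $T'$ times its speed under $k^*$. For old pacers, this speed is at most $(n+2)R$.
- **(C2)** For $j=i'$, this is the definition of $T'$. A guard $c_j$ with $j\in B$ and $j>i'$ beat the bid in question at $t_1$ by Step 1, and its speed is $2jR^2>\lambda_{i'}$.
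- **(C3)** Every deficit is at most $R^5T+R^8T+T'\le R^5T'$. If $j>i'$ and $j\notin B'$, then $j\notin B$, so window $j$ added at least $0.9R^7T\ge R^3T'/4$ to $D_j$.
- **(C4)** One instruction at most triples $\|X\|_\infty$. ∎

To finish the proof of Proposition 3.6, apply Lemma A.2 repeatedly from $T_0$. The set $B$ runs through all $2^{n-1}-1$ nonempty subsets of $J$, and each epoch executes one step of the program. Only one category survives in each round, so the optimal policy is unique and myopic. The last checkpoint comes after at least $T_0\bigl((R^4/2)^{2^{n-1}-2}-1\bigr)\ge2^{2^{n-1}}$ rounds. It is followed by $\mathsf{wait}$, and eventually by $\mathsf{skip}$ forever. ∎

## B Omitted Proofs from Section 4

The cases $|M|=1$ and $|K|=1$ are trivial, so we exclude them. Fix $\eta=2^{-\Theta(N)}\le1/16$ that is at most $1/|M|$, $1-p_{\max}$, every $q(m)$, every nonzero entry of $P$, and every positive difference of two entries. All values lie in $[0,1/\eta]$.

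We use a local form of the variance argument of [10]. Let $\pi$ be optimal, and let $[s,e)$ be an interval of times with $e\le\infty$. Let $S$ be a set of types whose total weight stays positive up to time $e$. Assume that each type outside $S$ either has weight zero at time $s$, or is indifferent among the categories used in the interval.

Let $b_t$ be the normalized restriction of $w_t$ to $S$, and let $Y_t$ be the value of $(\pi_{t+1},\pi_{t+2},\dots)$ under $b_t$. Write $p_t$ and $\mathrm{Var}_t$ for the mean and variance of $P(\pi_{t+1},\cdot)$ under $b_t$. Put $\varepsilon_t=(1-\eta)^{e-t}/\eta$, which is zero if $e=\infty$.

**Lemma B.1.** *For $s\le t<e$, we have $Y_t=p_t(1+Y_{t+1})$ and $Y_{t+1}-Y_t\ge\eta\,\mathrm{Var}_t-\varepsilon_t/p_t$.*

**Proof.** The identity follows by conditioning on the first like. Repeating $\pi_{t+1}$ until time $e$, and then resuming $\pi$, does not affect the types outside $S$. By optimality,
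$$Y_t\ge\mathbb E_{m\sim b_t}\!\left[\frac{P(\pi_{t+1},m)}{1-P(\pi_{t+1},m)}\right]-\varepsilon_t\ge\frac{p_t}{1-p_t}+\mathrm{Var}_t-\varepsilon_t.$$
The second inequality holds because $x/(1-x)$ has second derivative at least $2$. Now substitute into $Y_{t+1}-Y_t=Y_t(1-p_t)/p_t-1$. ∎

**Proof of Theorem 4.1(1).** At every time, some type of positive weight has a positive entry, so an optimal policy never loses all weight. We may thus apply Lemma B.1 with $S=M$ and $e=\infty$. Then $Y_t$ is the optimal value of $b_t$, and it is nondecreasing.

Call $t$ *$\delta$-concentrated on $m$* if $b_t(m)>1-\delta$. If $t$ is not $\delta$-concentrated on any type, two independent draws from $b_t$ differ with probability at least $\delta$. Entries in a row are distinct, so $\mathrm{Var}_t\ge\eta^2\delta/2$ and
$$Y_{t+1}-Y_t\ge\eta^3\delta/2.\tag{4}$$

Take $\delta=\eta^2/4$. If $t$ is $\delta$-concentrated on $m$, the policy recommends the favorite category $k_m$ of $m$. Otherwise, Observation 2.2 would give a normalized gain of at least $(1-\delta)\eta-\delta/\eta>0$. Every other type then has next belief at most $\delta/((1-\delta)\eta)<1/2$. So the concentration cannot pass to another type in one round.

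Take $\delta'=\eta^4\delta/8$. At any time that is $\delta'$-concentrated on $m$, the value $Y_t$ is within $\delta'/\eta$ of the optimal value for type $m$ alone. Between two such times it rises by at most $2\delta'/\eta<\eta^3\delta/2$. By (4), all intermediate times are $\delta$-concentrated, necessarily on $m$. Hence $k_m$ is recommended throughout the smallest interval $I_m$ that contains all times $\delta'$-concentrated on $m$.

By (4) with $\delta'$, only $\eta^{-O(1)}$ times lie outside these intervals. So one of them is infinite. Suppose $I_m=[s,s']$ is finite. The belief in $m$ decreases right after $s'$, so some type $m'$ of positive weight has $P(k_m,m')\ge(1+\eta)P(k_m,m)$. Since $w_s(m')\ge\eta^{s+1}$,
$$1\ge w_{s'}(m')/w_{s'}(m)\ge\eta^{s+1}(1+\eta)^{s'-s}.$$
This gives $s'-s\le2(s+1)/\eta^2$. There are fewer than $|M|$ finite intervals, so the infinite one begins by time $\eta^{-O(|M|)}=2^{O(N^2)}$. ∎

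**Proof of Theorem 4.1(2).** Fix an optimal policy with the given first recommendation. We first bound its number of constant blocks, and then their lengths.

*The number of blocks.* Isolate the at most $|M|$ rounds in which a positive weight becomes zero. Consider an interval containing none of these rounds. Let $S$ consist of the types of positive weight that are not indifferent among the categories used in it. We claim that if $S\ne\emptyset$, the interval splits into $\eta^{-O(1)}$ pieces, each having a strictly smaller such set.

Here $p_t\ge\eta$ and $\sum_t\varepsilon_t\le\eta^{-2}$. Lemma B.1 and the bound on $Y_t$ give
$$\sum_t\bigl(\mathrm{Var}_t+|Y_{t+1}-Y_t|\bigr)\le\eta^{-O(1)}.$$
Split the interval into $\eta^{-O(1)}$ pieces, each of which is a single round or has this sum at most $\eta^5$. The claim is trivial for single rounds. On any other piece, $p_t=Y_t/(1+Y_{t+1})$ varies by at most $2\eta^5$. Pick $m\in S$ whose belief is at least $\eta$ at the start of the piece.

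As long as $b_t(m)\ge\eta/2$, we have $|P(\pi_{t+1},m)-p_t|\le\sqrt{2\eta^4}\le\eta/4$. Every different entry in that row is then at least $\eta/2$ away from $p_t$. By Chebyshev's inequality, such entries have mass at most $4\mathrm{Var}_t/\eta^2$. Hence $|P(\pi_{t+1},m)-p_t|\le4\mathrm{Var}_t/\eta^2$, and
$$b_{t+1}(m)\ge b_t(m)\,(1-4\mathrm{Var}_t/\eta^3).$$
By induction, $b_t(m)\ge\eta(1-4\eta^2)\ge\eta/2$ on the whole piece. The entries $P(\pi_{t+1},m)$ on the piece therefore differ by less than $\eta$, so they are equal. This proves the claim.

Applying the claim recursively yields $\eta^{-O(|M|)}$ pieces on which all surviving types are indifferent. Replacing each piece by repetitions of its first category preserves all weights. We obtain an optimal policy with the same first recommendation and $2^{O(N^2)}$ blocks, the last of which is infinite.

*The lengths of the blocks.* Fix the categories of these blocks, and let $x$ be the vector of positive integer lengths of the finite ones. Summing geometric series writes the value as $\sum_i\gamma_i2^{-\ell_i(x)}$, with $2^{O(N^2)}$ terms. Each $\ell_i$ is a linear form with integer coefficients in $[0,N]$. Each $\gamma_i$ has the form $\pm q(m)P(k,m)/(1-P(k,m))$, so the $\gamma_i$ have a common denominator $H\le2^{O(N)}$. Choose an integer $G=O(N^2)$ with $2^G>4H\sum_i|\gamma_i|$.

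At our optimal vector $x^\star$, sort the exponents in increasing order, and split them into clusters at gaps larger than $G$. Let $\Pi$ be the polyhedron of vectors $x\ge1$ that preserve all differences within clusters and keep consecutive clusters at least $G+1$ apart. Its description has length $2^{O(N^2)}$.

On $\Pi$, a cluster contributes $A\,2^{-\ell(x)}$, where $\ell$ is its largest exponent and $A$ is a fixed multiple of $1/H$. If $A\ne0$, this contribution exceeds in magnitude four times the sum of the magnitudes of all later terms. Compare two integer points of $\Pi$ at the first nonzero cluster where their exponents differ. The two contributions differ by at least half of the larger one, so this cluster decides which point has the greater value.

Thus $x^\star$ lexicographically optimizes a list of linear forms over the integer points of $\Pi$. The optimizers are the integer points of a face of the integer hull. This face lies in the positive orthant, so it has a vertex. Every vertex of the integer hull of a rational polyhedron has bit length polynomial in the description of the polyhedron [16, Section 17.1]. This vertex gives an optimal policy whose finite blocks have total length at most $2^{2^{O(N^2)}}$. ∎

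**Proof of Corollary 4.2.** Let $T$ be the relevant bound from Theorem 4.1. Form the acyclic graph whose vertices are the category counts $x\in\mathbb N^K$ of total at most $T$, with edges from $x$ to $x+e_k$. Give each nonzero vertex the reward $\sum_mq(m)\prod_kP(k,m)^{x_k}$. At total $T$, add the value of the best constant continuation. A category is an optimal first recommendation exactly when it begins a maximum-reward path from the origin to total $T$.

The graph has at most $(T+1)^{|K|}$ vertices, and the rewards have $\mathrm{poly}(N,T)$ bits over a common denominator. Iterated integer addition and multiplication are in uniform NC. So is the longest-path computation, by repeated max-plus matrix squaring. These computations therefore need only polylogarithmic space in the size of the weighted graph [6]. Recomputing input bits on demand, we use space $\mathrm{poly}(N,\log T)$. ∎

## C Omitted Proofs from Section 5

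**Proof of Theorem 5.1.** Membership is Corollary 4.2, so we prove hardness. Notation is local to this proof, and $C$ is a sufficiently large constant.

*The computation.* Every language in PSPACE is decided by a polynomial-space machine in which each configuration has at most one predecessor [5, 12]. Both its next and its previous configuration are computed by polynomial-size Boolean circuits. The scheme (1) turns them into a list of gates
$$y_c\leftarrow y_c+\varphi(y_a,y_b),\qquad \varphi:\{0,1\}^2\to\{-1,0,1\},$$
with $a,b,c$ distinct. One pass through the list performs one step of the machine, and all variables stay in $\{0,1\}$.

Append a final gate with $\varphi=0$ that reads two bits flagging acceptance and rejection. Let $L$ be one more than three times the number of gates. Choose a polynomially large $n$ such that the machine halts within $2^n$ passes. Put $T=2^nL$ and $\delta=1/T$.

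*Categories and schedule.* Each gate $g$ has three consecutive *groups* of categories:
$$\{\mathsf{lift}_g\},\qquad\{\mathsf{apply}_{g,p}:p\in\{0,1\}^2\},\qquad\{\mathsf{drop}_g\}.$$
These groups have level $0$ and *due values* $0,\dots,L-2$, in order. For $1\le i\le n$, there is also a group $\{\mathsf{carry}_i\}$ of level $i$ and due value $2^{i-1}L-1$.

Let $\tau_i=t\bmod2^iL$. A group of level $i$ is *due* when $\tau_i$ equals its due value. Exactly one group is due at each time $0\le t\le T-2$. The *intended* recommendation is its member, with $p$ equal to the gate's current input in the case of $\mathsf{apply}$. An intended recommendation of level $j$ changes $\tau_i$ by $1$ if $j\le i$, and by $1-2^iL$ if $j>i$.

Call the final gate's categories for acceptance and for rejection *marked*. Let $t^*$ be the first time at which one of them is intended. We only consider times up to $t^*$.

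*Types.* Put $\kappa=\delta^3/C$ and $\Lambda=C|M|/(\kappa\delta^2)$, where $M$ consists of the following types.

- A group $G$ of level $i$ and due value $\tau^*$ has three *timer types* $(G,\epsilon)$, for $\epsilon\in\{-1,0,1\}$. Their ideal weights are $\Lambda^{i+3}e^{\epsilon\delta(\tau_i-\tau^*)}$.
- A gate $g$ has a type $(g,p)$ for each $p\in\{0,1\}^2$. Its ideal weight is $2^r$, where $r$ counts the inputs of $g$ that currently agree with $p$. This weight is multiplied by $\Lambda$ between $\mathsf{lift}_g$ and $\mathsf{drop}_g$.

An intended recommendation $k$ multiplies each ideal weight by a factor that depends only on $k$ and the type. For timer types, this follows from the changes of $\tau_i$ above, and the factor lies in $[1/e,e]$. For gate types, it holds because $r$ is affine in the bits and $\mathsf{apply}_{g,p}$ adds a fixed number to one bit.

Let $Q(k,m)$ be these factors, with two additive corrections:

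- For $k\in G$, add $\kappa(2+\delta^2/2)$ for the type $(G,0)$, and $-\kappa$ for the types $(G,\pm1)$.
- For $k=\mathsf{apply}_{g,p}$, add $\kappa$ for the type $(g,p)$.

Start from the ideal weights and update them by $Q$. Along the intended sequence, the resulting weights $w$ stay within a factor $1\pm O(\kappa T)$ of the ideal ones. Their total is at most some $W=O(|M|\Lambda^{n+3})$.

*The intended category wins.* Define the *score* of $k$ as $\sum_mw(m)Q(k,m)$. We claim that the intended category $k$ outscores every other $k'$ by at least $2$.

Suppose that they lie in different groups, and let $l$ be the larger of their levels. Timers of higher levels are indifferent between them. Timers of level $l$ distinguish them only through the corrections. For a group of level $l$, the corrections add to its score
$$\kappa\Lambda^{l+3}\Bigl(2+\delta^2/2-2\cosh\bigl(\delta(\tau_l-\tau^*)\bigr)\pm O(\kappa T)\Bigr).$$
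This is at least $\kappa\delta^2\Lambda^{l+3}/4$ if the group is due. Since $2\cosh x\ge2+x^2$, it is at most $-\kappa\delta^2\Lambda^{l+3}/4$ otherwise. All remaining types contribute $O(|M|\Lambda^{l+2})$, so the claim follows from the choice of $\Lambda$.

If $k$ and $k'$ lie in the same group, they apply the same gate $g$, and all timers are indifferent. The gate does not write to its own inputs, so its types distinguish $k$ from $k'$ only through the corrections. The correct pattern has ideal weight $4\Lambda$ and the others at most $2\Lambda$. This gives $k$ an advantage of at least $\kappa\Lambda$. The other gates' types contribute $O(|M|)$, which proves the claim.

*Removing ties.* Take two copies of the construction with equal initial weights, and put zero entries between the copies. Let $\varepsilon=1/(CTW\Lambda)$. Replace the initial weights and the nonzero entries by rationals, with relative error at most $\varepsilon$. Replace each zero by a positive rational that is at most $\varepsilon$ times the corresponding entry within a copy.

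Make these choices invariant under exchanging the copies, and make all entries in the rows of the first copy pairwise distinct. Polynomially many bits suffice. No row or column now has a repeated entry.

Suppose we follow the intended sequence of one copy. After the first round, the other copy has total weight $O(\varepsilon W)$. The scores of our copy's categories have changed by $O(\varepsilon TW\Lambda)$, and the other copy's categories score $O(\varepsilon W\Lambda)$. So the intended category still wins by at least $1$. In the first round, the two intended categories tie and outscore all others by at least $1$.

*The reduction.* Let $P=\gamma Q$ for a rational $\gamma=\Theta(1/(CW\Lambda^2))$, and normalize the initial weights to obtain $q$. Delete the marked rejection category from the first copy, and the marked acceptance category from the second. The instance is positive, well-separated and of polynomial length.

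We have $p_{\max}=O(\gamma\Lambda)$. Measured in units of the current score, all rewards after the next round therefore total $O(\gamma\Lambda^2W)<1/2$. Hence an optimal policy never picks a category that is outscored by at least $1$. It must follow the intended sequence of one of the copies until time $t^*$.

By symmetry, these two sequences earn exactly the same rewards up to $t^*$. At that time, only one copy still has its intended category. In the other copy, every available score is lower by at least $1$, and later rewards cannot make up the difference. Every optimal policy therefore starts in the first copy if the machine accepts, and in the second if it rejects. Asking whether the first intended category of the first copy is optimal completes the reduction. ∎
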